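# Beyond Local Linear Convergence: Superlinear First-Order Methods for Nonsmooth Convex Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Projected gradient descent (PGD) converges linearly for a smooth convex objective on a ball that contains no stationary point. We ask whether a linear rate is the best that first-order information allows. We show that it is not, even without smoothness and for general constraints.

**(I)** One deterministic black-box method reaches accuracy $\tau$ in $O(\log\log(1/\tau))$ oracle calls on **every** subanalytic convex problem with a compact feasible set. It needs no sharpness, nondegeneracy or uniqueness, and it is not told the optimal value.

**(II)** An explicit method with two-sided cutting planes achieves this order for almost every linear tilt of such a problem. It also converges superlinearly for almost every tilt of an arbitrary smooth convex objective on a ball.

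**(III)** On nondegenerate piecewise smooth problems in $\mathbb R^d$, the explicit method uses $O(d^2\log\log(1/\tau))$ calls. This is optimal among deterministic methods up to a factor $\log d$.

Both methods learn an affine ordinary differential equation (ODE) that transports the sublevel sets, and then jump along its flow.

## 1 Introduction

Many learning tasks lead to the optimization problem (OP)

$$\min_{x\in K}\Phi(x),\tag{1}$$

where $\Phi:\mathbb R^d\to\mathbb R$ is convex and $K\subset\mathbb B(0,\epsilon)$ is nonempty, compact and convex. The standard method is PGD:

$$x_{k+1}=\mathcal P_K[x_k-hg_k],\qquad g_k\in\partial\Phi(x_k).\tag{2}$$

The paper *Local Linear Convergence of Projected Gradient Descent: A Discrete and Continuous Analysis* [LLC] treats a smooth $\Phi$ on a small ball with no stationary point. It states linear upper and lower bounds for PGD, relates them to an ODE, and leaves other constraints open. Its lower bound concerns only PGD. This raises a broader question: how fast can any method converge on a fixed instance of OP (1), given only values, subgradients and projections?

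Over all Lipschitz convex functions, the worst-case cost is $\Theta(d\log(1/\tau))$ (Nemirovski & Yudin, 1983). On well-behaved smooth instances, quasi-Newton methods converge superlinearly. A nonsmooth counterpart has been sought since the 1970s (Mifflin & Sagastizábal, 2012). The superlinear results known to us in dimension above one count only selected iterations, use second derivatives or an explicit representation, or assume sharp growth and a known optimal value. We remove these restrictions for subanalytic convex problems.

Let $F$ be the exactly penalized objective, with minimizer $x^*$ and minimum $F^*$. Our starting point is an anisotropic form of Euler's identity for homogeneous functions:

$$\langle g,A(x-x^*)\rangle\approx F(x)-F^*,\qquad g\in\partial F(x).\tag{3}$$

For $|x_1|+x_2^2+x_3^4$ it is exact with $A=\operatorname{diag}(1,\frac12,\frac14)$.

**In the discrete-time scenario**, we use the fact that (3) is linear in the unknowns $(A,Ax^*,F^*)$. Each oracle call then supplies an approximate equation, whereas an ordinary cutting plane supplies an inequality. The equations become more accurate near $x^*$, so the number of digits gained per call grows without bound.

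**In the continuous-time scenario**, (3) says that the gap decays like $e^{-s}$ along

$$\dot x(s)=-A\,(x(s)-x^*).\tag{4}$$

We prove that every subanalytic convex function with a unique minimizer has an ODE of this form that asymptotically transports its sublevel sets. We then give conditions under which (3) holds.

## 2 Preliminary and Outline

### 2.1 Preliminary

A method is given $d$, $\epsilon$, and an integer $G\ge1$ bounding the subgradients of $\Phi$ on $K$. One *call* at $x\in\mathbb R^d$ returns $\Phi(x)$, an arbitrary subgradient, and $\mathcal P_K[x]$. Methods are Borel measurable and use exact real arithmetic. Set

$$F=\Phi+2G\operatorname{dist}(\cdot,K),\qquad \Delta=F-F^*,\qquad S_t=\{\Delta\le t\}.$$

One call gives the value and a subgradient of $F$. We have $F(x)\ge\Phi(\mathcal P_K[x])+G\operatorname{dist}(x,K)$. Hence $F$ and OP (1) have the same minimizers, and $\mathcal P_K[x]$ solves OP (1) to accuracy $\Delta(x)$.

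Let $\Delta_k$ be the smallest gap among the first $k$ queries. Let $\mathcal N(\tau)$ be the first $k$ with $\Delta_k\le\tau$. We write $D=(d+1)(d+2)/2$ and $t^A=e^{A\log t}$. A *tilt* replaces $\Phi$ by $\Phi-\langle c,\cdot\rangle$, with any valid $G$.

**Definition 2.1.** Suppose $F$ has a unique minimizer $x^*$. We call $F$ *Euler-regular* if there are an integer $m$ and a symmetric matrix $A$ with $I/m\preceq A\preceq I$ such that $\Delta(x)\ge\|x-x^*\|^m$ near $x^*$, and

$$\omega(x):=\sup_{g\in\partial F(x)}\left|\frac{\langle g,A(x-x^*)\rangle}{\Delta(x)}-1\right|\longrightarrow0\quad\text{as }x\to x^*.$$

We put $\omega(x^*)=0$. If also $\omega(x)\le\|x-x^*\|^{1/m}$ near $x^*$, we call $F$ *$m$-regular*.

Subanalytic functions include all semialgebraic and all real analytic functions. The restriction of a continuous subanalytic function to a closed ball is definable in the o-minimal structure $\mathbb R_{\rm an}$. Definability is preserved by first-order constructions, including sums, maxima, limits and rational powers. We use three standard facts (Miller, 1994; van den Dries & Miller, 1996).

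- **(S1)** As $t\downarrow0$, a definable function of $t$ is either eventually zero or asymptotic to $ct^b$, with $c\ne0$ and $b\in\mathbb Q$.
- **(S2)** Only finitely many exponents $b$ occur in a definable family of such functions.
- **(S3)** A definable function on an open set is $C^2$ on an open subset of full measure. The boundary of a definable set is null.

### 2.2 Outline

Section 3 presents the methods and their complexity. Section 4 studies ODE (4). Section 5 combines the two, and Section 6 gives examples. Related work and limitations are in Appendices A and B, and proofs are in Appendices C and D.

## 3 The Discrete-Time Scenario

**Theorem 3.1** (All Subanalytic Problems). *There is one deterministic method with the following property. Whenever $\Phi$ and $K$ in OP (1) are subanalytic,*

$$\mathcal N(\tau)=O\big(\log\log(1/\tau)\big)\qquad(\tau\to0).$$

*The implied constant depends on the problem.*

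The proof is in Appendix C.2. That method enumerates countably many local procedures. The next one is explicit, has a universal leading constant, and also applies outside the subanalytic class.

**Routine $\mathcal R(x_0,r,m,\eta,N)$.** Query $x_0$. Write $g_j$ for the subgradient of $F$ obtained at $x_j$. For $k=1,\dots,N$, solve the semidefinite program

$$\begin{aligned}\min_{B=B^\top,\,b,\,\ell}\ \ell\quad\text{subject to}\quad&I/m\preceq B\preceq I,\quad\|b\|\le r,\quad\ell\ge F(x_0)-r\|g_0\|,\\&\big|F(x_j)-\ell-\langle g_j,B(x_j-x_0)-b\rangle\big|\le\eta\,(F(x_j)-\ell)\quad(1\le j<k),\end{aligned}\tag{5}$$

and query $x_k=x_0+B^{-1}b$. Stop early if (5) is infeasible. Return the best point queried.

**The Euler cutting method.** In epoch $n=2,3,\dots$, run $2^n$ steps of PGD (2) from $\mathcal P_K[0]$ with $h=\epsilon/(G2^{n/2})$. Let $\bar x$ be the best iterate. For each $m\le n$, run the following two tracks, allowing each at most $2^n/m^2$ calls.

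- *Slow track:* run $\mathcal R(\bar x,1/n,m,2^{-m^3},\infty)$.
- *Fast track:* start from $x=\bar x$ and $r=1/n$. Repeat $x\leftarrow\mathcal R(x,r,m,r^{1/(2m)},14Dm^2)$ followed by $r\leftarrow r^2$.

**Theorem 3.2** (Upper Bound). *Run the Euler cutting method.*

*(i) If $F$ is Euler-regular, then $\Delta_k^{1/k}\to0$.*

*(ii) If $F$ is $m$-regular, there is a constant $C_F$ such that*

$$\mathcal N(\tau)\le300\,m^4D\log_2\log_2(1/\tau)+C_F\qquad(0<\tau\le1/4).$$

The proof is in Appendix C.1.

**Theorem 3.3** (Lower Bound). *Suppose that $d\ge5$ and $K=\mathbb B(0,\epsilon)$. For every deterministic method there are a maximum $\Phi$ of at most $d$ convex $C^3$ functions and an oracle for it such that $F$ is $3$-regular and*

$$\liminf_{\tau\to0}\frac{\mathcal N(\tau)}{\log\log(1/\tau)}\ge\frac{c\,d^2}{\log d},$$

*where $c>0$ is universal.*

The proof is in Appendix C.3.

*Remark 3.4.* Near a nondegenerate unconstrained minimizer of a $C^3$ function, Newton's method with finite differences uses $O(d\log\log(1/\tau))$ gradients. At high accuracy, nonsmoothness therefore leaves the dependence on $\tau$ unchanged and costs an extra factor of order at least $d/\log d$.

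## 4 The Continuous-Time Scenario

### 4.1 From Sublevel Sets to the ODE

In time $\log(1/t)$, ODE (4) sends $x^*+z$ to $x^*+t^Az$. The next theorem shows that small sublevel sets shrink in this way.

**Theorem 4.1** (Scaling Limit). *Suppose that (i) $F$ is convex and subanalytic, and (ii) its minimizer $x^*$ is unique. Then there is a symmetric $A$, with rational eigenvalues in $(0,1]$, such that $t^{-A}(S_t-x^*)$ converges in Hausdorff distance as $t\downarrow0$. The limit $Q$ is compact and convex, with nonempty interior.*

The proof is in Appendix D.1.

### 4.2 Validity of the Euler Identity

**Theorem 4.2.**

*(a) Suppose that $F$ is subanalytic with a unique minimizer, and $\Delta(x^*-z)\le C\Delta(x^*+z)$ for small $z$. Then $F$ is $m$-regular for some $m$.*

*(b) If $\Phi$ and $K$ are subanalytic, the hypotheses of (a) hold for almost every tilt.*

*(c) Suppose that near $x^*$ we have $\Delta(x)\ge c\|x-x^*\|^2$ and $\Delta=f+\sigma\circ\Gamma$. Here $f$ and $\Gamma$ are $C^3$ and vanish at $x^*$, $\nabla f(x^*)=0$, and $\sigma$ is a finite sublinear function with $\sigma(w)\ge c\|w\|$, where $c>0$. Then $F$ is $3$-regular.*

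*(d) If $\nabla\Phi$ is Lipschitz and $K=\mathbb B(0,\epsilon)$, then $F$ is Euler-regular for almost every tilt.*

The proof is in Appendix D.3.

*Remark 4.3.* Part (c) covers $F=\max_if_i$ with $C^3$ pieces and quadratic growth, provided that $\sum\lambda_i\nabla f_i(x^*)=0$ for positive weights on the active pieces with $\sum\lambda_i=1$. Take $f=\sum\lambda_if_i-F^*$ and $\Gamma_i=f_i-\sum_j\lambda_jf_j$. Let $\sigma$ be the largest coordinate on the subspace $\sum\lambda_iw_i=0$.

### 4.3 Bounds in the Continuous Scenario

Let $F$ be $m$-regular, and start ODE (4) at $x_0\neq x^*$ near $x^*$. For almost every $s$, the derivative of $\log\Delta(x(s))$ lies within $\omega(x(s))$ of $-1$. Also $\omega(x(s))\le\|x_0-x^*\|^{1/m}e^{-s/m^2}$. Integration gives

$$e^{-s-\beta}\Delta(x_0)\le\Delta(x(s))\le e^{-s+\beta}\Delta(x_0),\qquad\beta=m^2\|x_0-x^*\|^{1/m}.\tag{6}$$

## 5 Connections and Interpretations

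In [LLC], one PGD step advances an exponentially stable ODE by a fixed time, which yields a linear rate. By (6), ODE (4) is also exponentially stable. It has only $O(d^2)$ parameters, however, so a method can estimate them and skip the integration. Program (5) selects the ODE consistent with the data that predicts the lowest optimal value. The routine then queries its equilibrium.

Sections 3 and 4 together give the following guarantees.

| Problem | Guarantee | Theorems |
|---|---|---|
| Any subanalytic $\Phi$ and $K$ | $O(\log\log(1/\tau))$ calls | 3.1 |
| Almost every tilt of these | Same order, by the explicit method | 3.2, 4.2(a,b) |
| Structured problems as in Theorem 4.2(c) | $O(d^2\log\log(1/\tau))+C_F$ calls, optimal up to $\log d$ | 3.2, 3.3, 4.2(c) |
| Smooth convex $\Phi$ on a ball, almost every tilt | $\Delta_k^{1/k}\to0$ | 3.2, 4.2(d) |

## 6 Examples

The linear, quadratic, log-sum-exp and logistic objectives tested in [LLC] are analytic, so Theorem 3.1 applies at every radius. It still applies after adding an $\ell_1$ or nuclear norm, or replacing the ball by a polytope or a compact spectrahedron.

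For these analytic objectives on a ball with no stationary point, Theorem 4.2(c) also applies, through the decomposition in Appendix D.3(d). The matrix $A$ has eigenvalue $1$ in the normal direction and $1/2$ in the tangent directions.

The function $F(x)=\max(x,0)+\min(x,0)^2$ is not Euler-regular, since its two sides have different degrees. Theorem 3.1 handles such functions by using a separate degree in each region.

## 7 Conclusion

Values, subgradients and projections suffice for doubly exponential convergence on every subanalytic instance of OP (1). The reason is that convex subanalytic sublevel sets are asymptotically self-similar, and the similarity can be learned from linear equations. For nondegenerate piecewise smooth problems, the resulting complexity is optimal up to $\log d$.

# Appendix

## A Related Work

### A.1 Optimization Methods

The closest result is that of Charisopoulos and Davis (2022). They prove superlinear convergence for sharp semismooth functions whose optimal value is known, and they allow nonconvexity. Their method treats linearizations as equations, which is the case $A=I$ of (3).

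Without sharpness, Davis and Jiang (2022) obtain a nearly linear, dimension-free rate that covers generic semialgebraic problems. Han and Lewis (2023) obtain a linear rate for nondegenerate finite maxima.

Lemaréchal and Mifflin (1982) prove superlinear convergence in one dimension. The VU-algorithm (Mifflin & Sagastizábal, 2005) is superlinear in its serious steps under structural assumptions. Lewis and Wylie (2019) use Hessians, and Alphonse et al. (2026) use generalized Hessians.

Our proofs borrow several ideas. Program (5) is modelled on Kelley's method (1960). Its analysis combines optimism as in Russo and Van Roy (2013) with the maximal determinants of Awerbuch and Kleinberg (2008). The sharing of calls among procedures follows Levin (1973). The lower bound combines the unqueried-component argument of Woodworth and Srebro (2016) with random-matrix conditioning as in Braverman et al. (2020).

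### A.2 Scaling Structure

Schulz (1991) showed that a smooth convex function of finite type has a mixed homogeneous principal part. Theorem 4.1 is a nonsmooth analogue. Bolte et al. (2009) proved the semismoothness of tame functions.

The splitting into smooth and sharp directions comes from Lemaréchal et al. (2000). Its genericity is known in the form of partial smoothness (Drusvyatskiy et al., 2016), and we give a short proof of the version we need. The representation in Theorem 4.2(c) is of the type introduced by Shapiro (2003).

## B Limitation

The results are asymptotic oracle bounds in exact arithmetic. We do not bound the time before fast convergence begins, and we report no numerical experiments. The enumeration in Theorem 3.1 is not practical. The functions in Theorem 3.3 are piecewise $C^3$ but need not be subanalytic.

## C Proofs in the Discrete-Time Scenario

### C.1 Proof of Theorem 3.2

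**Lemma C.1.** *Suppose that $\|x_0-x^*\|\le r\le1$, $I/m\preceq A\preceq I$ and $0<\eta\le(4D)^{-2}$. Suppose also that on $\mathbb B(x_0,mr)$ we have $\omega\le\eta$ and all subgradients have norm at most $L$. Then $\mathcal R(x_0,r,m,\eta,N)$ returns a point with*

$$\Delta\le C(L,m)\,\eta^{N/(2D)-1}.$$

*Proof.* Regard $\theta=(B,b,\ell)$ as a vector in $\mathbb R^D$. Let $\theta_k$, with last coordinate $\ell_k$, be the solution of (5) at step $k$. Define the affine functions

$$\rho_j(\theta)=F(x_j)-\ell-\langle g_j,B(x_j-x_0)-b\rangle.$$

All queries lie in $\mathbb B(x_0,mr)$, so $\theta^*=(A,A(x^*-x_0),F^*)$ is always feasible. Hence $\ell_1\le\ell_2\le\dots\le F^*$, and

$$e_k:=F(x_k)-\ell_k\ge\Delta(x_k).$$

We may assume that every $e_k$ is positive. The coordinates of $\theta_k-\theta^*$ are bounded by $R=\max(2,L)$, and $\|\nabla\rho_j\|\le W:=1+L+2Lm$.

For $j<k$, both $|\rho_j(\theta_k)|$ and $|\rho_j(\theta^*)|$ are at most $\eta e_j$. For $j=k$, the choice of $x_k$ gives $\rho_k(\theta_k)=e_k$, while $|\rho_k(\theta^*)|\le\eta e_k$. With $w_j=\nabla\rho_j/e_j$, we obtain

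$$|\langle w_j,\theta_k-\theta^*\rangle|\le2\eta\quad(j<k),\qquad|\langle w_k,\theta_k-\theta^*\rangle|\ge\tfrac12.\tag{7}$$

Form a list consisting of the $D$ coordinate vectors scaled by $2\eta/R$, followed by $w_1,\dots,w_k$. The scaled coordinate vectors also satisfy the first bound in (7). Let $V_k$ be the largest absolute determinant of $D$ vectors from the list.

Expand $w_k$ in a basis attaining $V_{k-1}$. By (7), some coefficient has modulus at least $1/(4D\eta)\ge\eta^{-1/2}$. Replacing that basis vector by $w_k$ gives $V_k\ge\eta^{-1/2}V_{k-1}$. Hadamard's inequality now yields

$$\frac{2\eta}{R}\,\eta^{-N/(2D)}\le V_N^{1/D}\le\max\Big\{\frac{2\eta}R,\ \frac W{\min_ke_k}\Big\}.$$

The left side exceeds $2\eta/R$. Therefore $\min_ke_k\le\frac12RW\eta^{N/(2D)-1}$. ∎

The epochs up to $n$ use at most $10\cdot2^n$ calls. The standard subgradient estimate gives $\Delta(\bar x)\le3G\epsilon\,2^{-n/2}$. By uniqueness and the growth condition, $\|\bar x-x^*\|\le1/n$ for all large $n$.

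*Part (i).* Fix any $m$ with $A\succeq I/m$ and $2^{-m^3}\le(4D)^{-2}$. For large $n$ we have $\omega\le2^{-m^3}$ on $\mathbb B(\bar x,m/n)$. Lemma C.1 applies to the slow track with $N\ge2^n/m^2-2$. It gives a gap of at most $C_m2^{-m2^n/(2D)}$.

Choosing $n$ with $10\cdot2^n\le k<20\cdot2^n$ shows that $\limsup\Delta_k^{1/k}\le2^{-m/(40D)}$. Now let $m\to\infty$.

*Part (ii).* Suppose $\|x-x^*\|\le r$ with $r$ small. On $\mathbb B(x,mr)$,

$$\omega\le((m+1)r)^{1/m}\le r^{1/(2m)}.$$

Lemma C.1 with $N=14Dm^2$ gives a gap of at most $Cr^{3m}\le r^{2m}$. By the growth condition, the returned point is within $r^2$ of $x^*$, so the argument repeats.

For large $n$, the fast track completes at least $i=\lfloor2^n/(15Dm^4)\rfloor$ routines and reaches gap $2^{-2^i}$. Taking the first sufficiently large $n$ with $i\ge\log_2\log_2(1/\tau)$ proves the bound. ∎

### C.2 Proof of Theorem 3.1

We construct a procedure that is specified by finitely many rational numbers and converges doubly exponentially on the given $F$. We then enumerate all such procedures.

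**Step 1: a unique minimizer.** Let the set of minimizers have dimension $p$. Choose $p$ coordinates that parametrize its affine hull. Its projection onto them has interior and so contains a rational point. Fixing these coordinates at that point leaves a convex subanalytic function with the same minimum and a unique minimizer. If $p=d$, a single rational query is optimal. We may therefore assume uniqueness.

**Step 2: triangular frames.** Diagonalize the matrix of Theorem 4.1 as $OAO^\top$. In this proof, $A$ now denotes $\operatorname{diag}(a_1,\dots,a_d)$ with $a_1\le\dots\le a_d$. Group equal $a_i$ into blocks, and set

$$\mathfrak n=\{W:y\mapsto By+w\ \mid\ B_{ij}=0\text{ unless }a_i>a_j\},\qquad\mathcal U=\mathrm{id}+\mathfrak n.$$

The set $\mathcal U$ is a group under composition and is stable under conjugation by $t^A$. Let $\|W\|$ be the largest modulus of a coefficient of $W$.

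Gaussian elimination gives $O=PLR$. Here $P$ is a permutation matrix, $L$ is block lower triangular with identity diagonal blocks, and $R$ is block upper triangular. Permute the coordinates of $x$ so that $P=I$.

We have $Lt^A=Ot^A(t^{-A}R^{-1}t^A)$, and the last factor has an invertible limit as $t\downarrow0$. Define

$$u^*(y)=x^*+Ly,\qquad F_t(y)=\Delta(u^*(t^Ay)).$$

Then $u^*\in\mathcal U$, and the sets $\{F_t\le t\}$ converge to a compact convex set with interior. Lemma D.1 supplies exponents $b_1<\dots<b_J=1$, open sets $O_j$, and limits $\varphi_j=\lim t^{-b_j}F_t$ on $O_j$.

**Step 3: finitely many samples identify the frame.** For each $j$, and each rational $y\in O_j$ near which $\varphi_j$ is $C^2$, define a linear functional on $\mathfrak n\times\mathbb R$:

$$\Lambda_{j,y}(W,\lambda)=\langle\nabla\varphi_j(y),W(y)\rangle+\mathbf 1_{\{j=J\}}\lambda.$$

We claim that their common kernel is zero. Let $(W,\lambda)$ lie in it. By (S3) and continuity, $\langle\nabla\varphi_j,W\rangle=-\mathbf 1_{\{j=J\}}\lambda$ almost everywhere on $O_j$.

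Let $Y_s$ be the flow of the vector field $W$. If $O_j$ is invariant under this flow, then

$$\varphi_j(Y_sy)=\varphi_j(y)-\mathbf 1_{\{j=J\}}\lambda s\qquad(y\in O_j,\ s\in\mathbb R).\tag{8}$$

Indeed, $\varphi_j$ is locally Lipschitz, so Fubini's theorem gives (8) for almost every $y$. Continuity extends it to all $y$.

The set $O_1=\mathbb R^d$ is invariant. Since $O_{j+1}$ is the interior of $\{\varphi_j=0\}$, induction with (8) shows that every $O_j$ is invariant.

Because $\varphi_J\ge0$, equation (8) forces $\lambda=0$. The sublevel sets of $\varphi_J$ are bounded, so every orbit in $O_J$ is bounded. The orbits are polynomial in $s$, because $B$ is nilpotent. Hence they are constant, and $W$ vanishes on an open set. This proves the claim.

We can therefore fix $\dim\mathfrak n+1\le D$ pairs $(j,y)$ whose functionals form a basis. At least one pair has $j=J$.

**Step 4: one correction.** Near each sample $y$, Lemma D.1 gives $|t^{-b_j}F_t-\varphi_j|\le Ct^{2\alpha}$ for some rational $\alpha\in(0,1]$. Apply the subgradient inequality with increments of length $t^\alpha$. This shows that on a smaller neighborhood, every subgradient of $t^{-b_j}F_t$ is within $O(t^\alpha)$ of $\nabla\varphi_j$. Decrease $\alpha$ so that $\alpha\le1-b_j$ for all $j<J$.

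The procedure stores a state $(u,\ell,t)$ with $u\in\mathcal U$. Its error $(W,\lambda)$ is defined by

$$u\circ t^A=u^*\circ t^A\circ(\mathrm{id}+W),\qquad\ell=F^*+t\lambda.$$

Write $W(y)=By+w$ and $e=\|W\|+|\lambda|$. Suppose that $e$ and $t$ are small.

For each sample $(j,y)$, query $x=u(t^Ay)$ and obtain $g\in\partial F(x)$. Compute

$$\gamma=t^{-b_j}t^A(\mathrm Du)^\top g,\qquad E_{j,y}=\langle\gamma,Ay\rangle-b_jt^{-b_j}(F(x)-\ell).$$

Put $y'=y+W(y)$. Then

$$\gamma=(I+B)^\top\nabla\varphi_j(y')+O(t^\alpha),\qquad t^{-b_j}(F(x)-\ell)=\varphi_j(y')-\lambda t^{1-b_j}+O(t^\alpha).$$

Homogeneity gives $b_j\varphi_j(y')=\langle\nabla\varphi_j(y'),Ay'\rangle$. Substituting, we find

$$E_{j,y}=\Lambda_{j,y}(W^\sharp,\lambda)+O(e^2+t^\alpha),\qquad W^\sharp(y):=(BA-AB)y-Aw.\tag{9}$$

The map $W\mapsto W^\sharp$ multiplies the coefficients by the nonzero numbers $a_j-a_i$ and $-a_i$. It is therefore invertible on $\mathfrak n$.

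The procedure solves the square linear system

$$\langle\gamma,\widehat W^\sharp(y)\rangle+\mathbf 1_{\{j=J\}}\widehat\lambda=E_{j,y},$$

which has one equation per sample. Its matrix is within $O(e+t^\alpha)$ of the fixed invertible matrix in (9). Thus $(\widehat W,\widehat\lambda)=(W,\lambda)+O(e^2+t^\alpha)$. Now update

$$u\leftarrow u\circ t^A\circ(\mathrm{id}+\widehat W)^{-1}\circ t^{-A},\qquad\ell\leftarrow\ell-t\widehat\lambda,\qquad t\leftarrow t^{1+\alpha/4}.$$

Measured at the old $t$, the new error is $O(e^2+t^\alpha)$. Changing $t$ multiplies each coefficient by at most $t^{-\alpha/4}$, since $0<a_i\le1$. If $e\le t^{\alpha/2}$ and $t$ is small, the new error is at most

$$Ct^{3\alpha/4}\le(t^{1+\alpha/4})^{\alpha/2}.$$

So the condition $e\le t^{\alpha/2}$ persists. It holds initially for a small rational $t_0$ and suitable rational $u_0,\ell_0$.

A sample with $j=J$ has gap $O(t)$. After $i+1$ corrections, costing at most $(i+1)D$ calls, the best gap is therefore $O\big(t_0^{(1+\alpha/4)^i}\big)$.

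**Step 5: enumeration.** The procedure is specified by the slice of Step 1, a permutation, and the rational data $a_i$, $b_j$, $(j,y)$, $\alpha$, $u_0$, $\ell_0$, $t_0$. List all such descriptions.

In epoch $n$, run the $m$-th description for $\lfloor2^n/m^2\rfloor$ calls, for each $m\le n$. Abandon a run if one of its operations is undefined. The epochs up to $n$ cost $O(2^n)$ calls, and a correct description receives a fixed fraction of them. Step 4 gives $\mathcal N(\tau)=O(\log\log(1/\tau))$. ∎

### C.3 Proof of Theorem 3.3

Let $d=2n-1$ with $n\ge3$. For even $d$, add the square of a spare coordinate. For $u,v\in\mathbb R^n$ with $\sum v_i=0$, we construct

$$\Phi(u,v)=\max_{i\le n}\,(v_i+h_i(u)),\qquad h_i\in C^3,\quad\tfrac12I\preceq\nabla^2h_i\preceq2I.$$

The oracle returns the gradient of the first active piece. Minimizing over $v$ gives the average $\bar h=\frac1n\sum h_i$.

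The minimizer will lie in the interior of $K$, and one $G$ works for the whole construction. Take $f=\bar h-F^*$, $\Gamma_i=v_i+h_i-\bar h$, and $\sigma$ the largest coordinate. Then $\Delta\ge c\|u-u^*\|^2+c\|\Gamma\|$, which gives quadratic growth. By Theorem 4.2(c), $F$ is $3$-regular.

Start with $h_i=\|u\|^2/2$ and proceed in levels of $T=\lfloor n/2\rfloor\lfloor n/3\rfloor$ calls. At the start of a level, let $u_0$ minimize $\bar h$. We maintain that all $h_i$ are quadratic on the open ball of radius $r$ about $u_0$, and that no earlier query has its $u$-part there. The initial radius $r_0$ is small in terms of $n$ and $\epsilon$.

**One level.** Put $\kappa=r^2$, $z=(u-u_0)/r$ and $\hat z=(1,z)$. Fix a smooth cutoff $\chi$ that equals $1$ for $\|z\|\le1/2$ and has compact support in $\|z\|<1$. Add to $h_i$ the function

$$\tfrac12\kappa r^2\chi(z)\,\hat z^\top M_i\hat z,$$

where the $M_i$ are independent matrices of size $n+1$ from the Gaussian orthogonal ensemble (GOE).

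With probability at least $1/2$, all $\|M_i\|$ are bounded by a constant depending only on $n$. Call this event $\mathcal E$. On $\mathcal E$, the perturbations have $C^3$ norm $O(r)$. The new minimizer is $z_*=O(\kappa)$, and it solves

$$Hz_*+\frac\kappa n\,\Pi\sum_iM_i\hat z_*=0.\tag{10}$$

Here $H$ is the old Hessian of $\bar h$ at $u_0$, and $\Pi$ deletes the first coordinate.

Fix an index sequence $i_1,\dots,i_T$. Consider the auxiliary run in which call $k$ is answered by piece $i_k$, whether or not that piece is active. Extend the method measurably to any inconsistent transcripts. The true run is one of these $n^T$ runs.

An answer from piece $i$ at $z$ is determined by $M_i\hat z$, and we condition on this whole vector. Let $Q_i$ be the span of the vectors $\hat z$ sent to piece $i$ so far. Given the past, the compressions of the $M_i$ to the spaces $Q_i^\perp$ are independent GOE matrices. This follows by induction from orthogonal invariance and independence of the entries.

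**Claim.** *At any fixed time, let $Q'$ be a subspace determined by the past, with $\dim Q_i+\dim Q'\le n-1$. Then*

$$\Pr\big[\mathcal E\text{ and }\operatorname{dist}(\hat z_*,Q')<\kappa^2\operatorname{dist}(\hat z_*,Q_i)\big]\le C_n\kappa.\tag{11}$$

To prove it, choose a unit vector $p$ orthogonal to $Q_i$, to $Q'$, and to the first coordinate vector. Extend $p$ to an orthonormal basis of $Q_i^\perp$. The event in (11) implies that for some other basis vector $q$, the ratio

$$\varrho=\frac{\langle p,\hat z_*\rangle}{\langle q,\hat z_*\rangle}$$

is defined and satisfies $|\varrho|<\sqrt{n+1}\,\kappa^2$.

Fix $q$, and condition on everything except the Gaussian variable $s=p^\top M_iq$. Let $H_\kappa$ be the perturbed Hessian. Differentiating (10) gives

$$\frac{d\varrho}{ds}=-\frac\kappa n\Big[(\Pi p)^\top H_\kappa^{-1}\Pi p-\varrho^2(\Pi q)^\top H_\kappa^{-1}\Pi q\Big].$$

On the event in question, this has modulus at least $\kappa/(4n)$. By Cramer's rule, $\varrho$ is a rational function of $s$ of degree at most $n$. Also, $\mathcal E$ restricts $s$ to an interval. The bad values of $s$ therefore form $O(n)$ intervals, each of length at most $C_n\kappa$. The Gaussian density is bounded, so summing over $q$ proves the claim.

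**Applying the claim.** Call an index *light* if it occurs at most $n/3$ times in the sequence. More than $n/2$ indices are light. Apply (11) in the following cases:

- at every time, with $Q'=Q_{i'}$, for all light $i,i'$;
- at time $T$, with $Q'$ spanned by any one query, for all light $i$.

The number of events, over all $n^T$ runs, depends only on $n$. For small $r$, some choice of the $M_i$ in $\mathcal E$ avoids them all. Fix that choice and consider the true run.

Let $\mu$ be the minimum of $\operatorname{dist}(\hat z_*,Q_i)$ over light $i$. Initially $\mu\ge1$. Each block of $\lfloor n/2\rfloor$ calls misses some light index, whose distance is then unchanged. Comparing with that index shows that the block reduces $\mu$ by at most a factor $\kappa^2$.

At the end of the level, $\mu\ge\kappa^{2\lfloor n/3\rfloor}$. Every query of the level therefore satisfies

$$\|z-z_*\|\ge\kappa^2\mu\ge\kappa^{2n}.$$

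So the next level can start at the new minimizer, with radius $r\kappa^{2n}=r^{4n+1}$.

**All levels.** After $l$ levels the radius is $r_l=r_0^{(4n+1)^l}$. The perturbations are summable in $C^3$, preserve the Hessian bounds, and leave earlier answers unchanged.

The final minimizer $u^*$ lies within $r_l/2$ of the center obtained after $l$ levels. Hence each of the first $lT$ queries has gap at least $\|u-u^*\|^2/4\ge r_l^2/16$. It follows that

$$\liminf_{\tau\to0}\frac{\mathcal N(\tau)}{\log\log(1/\tau)}\ge\frac T{\log(4n+1)}.\qquad∎$$

## D Proofs in the Continuous-Time Scenario

### D.1 Proof of Theorem 4.1

Take $x^*=0$. The sets $S_t$ are compact, shrink to $\{0\}$, and contain a ball of radius $ct$. By (S1), every $p\ne0$ has a rational exponent $\nu(p)\in(0,1]$ such that

$$\max_{x\in S_t}|\langle p,x\rangle|\sim c_pt^{\nu(p)},\qquad c_p>0.$$

Put $\nu(0)=\infty$. The sets $\{\nu\ge a\}$ are nested subspaces, so $\nu$ takes finitely many values. For each finite value $a$, let $A$ act as multiplication by $a$ on the orthogonal complement of $\{\nu>a\}$ in $\{\nu\ge a\}$. Every eigenvector with eigenvalue $a$ then has $\nu=a$.

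Let $Q_t=t^{-A}S_t$. For every eigenvector $p$,

$$\max_{y\in Q_t}|\langle p,y\rangle|\to c_p>0.\tag{12}$$

Thus the $Q_t$ are uniformly bounded. Their support functions converge pointwise by (S1). So $Q_t$ converges in Hausdorff distance to a compact convex set $Q\ni0$.

For $s\le1$, the inclusion $S_{st}\subset S_t$ gives $s^AQ_{st}\subset Q_t$, and hence $s^AQ\subset Q$. Consequently $\operatorname{span}Q$ and its orthogonal complement are invariant under $A$. A nonzero complement would contain an eigenvector, contradicting (12). Therefore $Q$ has nonempty interior. ∎

### D.2 Lemma D.1

**Lemma D.1.** *Let $F$ be as in Theorem 4.1. Let $L$ be invertible and $A$ symmetric with positive rational eigenvalues, and put $F_t(y)=\Delta(x^*+Lt^Ay)$. Suppose that $\{F_t\le t\}$ converges to a compact set $Q$ with nonempty interior.*

*Then there are rationals $b_1<\dots<b_J=1$, open convex sets $\mathbb R^d=O_1\supset\dots\supset O_J\supset\operatorname{int}Q$, and definable convex functions $\varphi_j:O_j\to[0,\infty)$ with the following properties.*

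1. *On every closed ball in $O_j$, $t^{-b_j}F_t-\varphi_j=O(t^\alpha)$ for some $\alpha>0$.*
2. *For $s>0$, $s^AO_j=O_j$ and $\varphi_j(s^Ay)=s^{b_j}\varphi_j(y)$.*
3. *For $j<J$, $O_{j+1}$ is the interior of $\{\varphi_j=0\}$. The sublevel sets of $\varphi_J$ are bounded.*

*Proof.* For $y\ne0$, (S1) gives $F_t(y)\sim c(y)t^{b(y)}$. By (S2), $b$ takes finitely many values $b_1<\dots<b_J$.

For a small fixed $s$, the point $s^{-A}y$ lies outside $Q$. So $F_t(y)=F_{st}(s^{-A}y)>st$ for small $t$, which gives $b(y)\le1$. If $y\in\operatorname{int}Q$, then $F_t(y)\le t$ for small $t$. Hence $b_J=1$.

The sets $Z_j=\{y:F_t(y)=O(t^{b_j})\}$ are convex and invariant under $s^A$. Put $O_j=\operatorname{int}Z_j$ and $\varphi_j=\lim t^{-b_j}F_t$.

Pointwise convergence of convex functions on an open set is locally uniform. The uniform error on a ball is definable in $t$, so (S1) gives property 1. The identity $F_t(s^Ay)=F_{st}(y)$ gives property 2. Finally, $\{\varphi_j=0\}=O_j\cap Z_{j+1}$ for $j<J$, and $\{\varphi_J<1\}\subset Q$. Together with property 2, these give property 3. ∎

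### D.3 Proof of Theorem 4.2

Throughout, write $z=x-x^*$.

**Part (a).** Take $A$ and $Q$ from Theorem 4.1, and assume $C\ge1$. Convexity gives $\Delta(x^*-z/C)\le\Delta(x^*+z)$. Hence $-Q/C\subset Q$, and so $0\in\operatorname{int}Q$. In Lemma D.1 with $L=I$, invariance then gives $O_J=\mathbb R^d$.

For $x\ne x^*$ near $x^*$ and $g\in\partial F(x)$, set

$$t=\Delta(x),\qquad y=t^{-A}z,\qquad\gamma=t^{-1}t^Ag.$$

Then $y$ is bounded, $F_t(y)=t$, and $\gamma\in\partial(F_t/t)(y)$. The vector $\gamma$ is bounded, since $F_t/t$ converges uniformly on a larger ball. For $s\in[1/2,2]$, Lemma D.1 gives

$$\langle\gamma,s^Ay-y\rangle\le F_t(s^Ay)/t-1\le s-1+O(t^\alpha).$$

The left side equals $(s-1)\langle\gamma,Ay\rangle+O((s-1)^2)$. Taking $s=1\pm t^{\alpha/2}$ yields $|\langle\gamma,Ay\rangle-1|=O(t^{\alpha/2})$.

Since $\langle\gamma,Ay\rangle=\langle g,Az\rangle/\Delta(x)$, this says that $\omega(x)=O(t^{\alpha/2})$. We also have $t=O(\|z\|)$ and $\|z\|=O(t^{\lambda_{\min}(A)})$. So $F$ is $m$-regular for large $m$.

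**Part (b).** There are countably many choices of $G$, so fix one. Let

$$\psi(c)=\max_{\|x\|\le2\epsilon}\big[\langle c,x\rangle-\Phi(x)-2G\operatorname{dist}(x,K)\big].$$

By (S3), $\psi$ is $C^2$ with Hessian of constant rank near almost every $c$. Take such a $c$ for which $G$ is valid. The tilted problem has the unique minimizer $x^*=\nabla\psi(c)$. Put $V=\ker\nabla^2\psi(c)$ and $U=V^\perp$.

Near $c$, the set $\{\nabla\psi=x^*\}$ is convex. By the constant rank theorem, it is also a manifold with tangent space $V$ at $c$. It therefore contains a neighborhood of $c$ in $c+V$. Thus

$$\bar\psi(p)=\psi(c+p)-\psi(c)-\langle x^*,p\rangle$$

vanishes, together with its gradient, for small $p\in V$. Taylor's theorem in the directions of $U$ gives $\bar\psi(p)\asymp\|P_Up\|^2$ for small $p$. By convexity, the lower bound extends to any bounded set, with a smaller constant.

For small $z$, conjugate duality gives

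$$\Delta(x^*+z)=\max_p\,[\langle p,z\rangle-\bar\psi(p)].$$

The maximizers are subgradients of $F$ near $x^*$, so they are bounded. Hence $\Delta(x^*+z)\asymp\|P_Uz\|^2+\|P_Vz\|$. The right side is even in $z$, so the hypotheses of (a) hold.

**Part (c).** Put $U=\ker\mathrm D\Gamma(x^*)$, $V=U^\perp$ and $A=\frac12P_U+P_V$. Write $z=u+v$ accordingly.

Quadratic growth gives $\|z\|^2=O(\Delta)$, and so $f(x)=O(\Delta)$. It follows that $\|\Gamma(x)\|=O(\Delta)$. Since $\mathrm D\Gamma(x^*)$ is injective on $V$, we get $\|v\|=O(\Delta)$.

Let $\Psi$ be $f$ or a component of $\Gamma$. Then $\Psi(x^*)=0$, and $\mathrm D\Psi(x^*)$ vanishes on $U$. Taylor's theorem gives

$$\tfrac12\mathrm D\Psi(x^*+u)\,u=\Psi(x^*+u)+O(\|u\|^3).\tag{13}$$

Because $\mathrm D\Psi$ is Lipschitz,

$$\Psi(x)=\Psi(x^*+u)+\mathrm D\Psi(x)v+O(\Delta^2),\qquad\mathrm D\Psi(x)u=\mathrm D\Psi(x^*+u)u+O(\Delta^{3/2}).$$

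Combining these with (13) gives $\mathrm D\Psi(x)Az=\Psi(x)+O(\Delta^{3/2})$.

By the chain rule, every $g\in\partial F(x)$ equals $\nabla f(x)+\mathrm D\Gamma(x)^\top\lambda$ for some $\lambda\in\partial\sigma(\Gamma(x))$. Such a $\lambda$ is bounded and satisfies $\langle\lambda,\Gamma(x)\rangle=\sigma(\Gamma(x))$. Therefore

$$\langle g,Az\rangle=\Delta+O(\Delta^{3/2}).$$

So $\omega=O(\|z\|^{1/2})$, and $F$ is $3$-regular.

We also record a weaker version. Suppose only that $\nabla f$ and $\mathrm D\Gamma$ are Lipschitz, and that their restrictions to $x^*+U$ are differentiable at $x^*$. Integration along $[x^*,x^*+u]$ gives (13) with error $o(\|u\|^2)$. The same argument then shows that $F$ is Euler-regular.

**Part (d).** The map $\Xi(y)=\nabla\Phi(\mathcal P_K[y])+y-\mathcal P_K[y]$ is Lipschitz. By Rademacher's theorem and the area formula, almost every $c$ has the following property: at each $y\in\Xi^{-1}(c)$, we have $\|y\|\ne\epsilon$ and $\Xi$ has an invertible derivative.

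Fix such a $c$ and put $\Phi_c=\Phi-\langle c,\cdot\rangle$. Let $x^*$ minimize $\Phi_c$ on $K$. The point $y=x^*-\nabla\Phi_c(x^*)$ satisfies $\mathcal P_K[y]=x^*$ and $\Xi(y)=c$.

If $\|y\|<\epsilon$, then $\Phi$ has a positive definite Hessian at $x^*=y$. The weaker version of (c) applies with $\Gamma=0$.

If $\|y\|>\epsilon$, put $\mu=\|y\|-\epsilon\in(0,G]$ and

$$\Gamma(x)=\|x\|-\epsilon,\qquad f=\Phi_c+\mu\Gamma-F^*,\qquad\sigma(w)=2G\max(w,0)-\mu w.$$

Then $\Delta=f+\sigma\circ\Gamma$, $\nabla f(x^*)=0$ and $\sigma(w)\ge\mu|w|$. By convexity of $\Phi_c$,

$$f(x)\ge\mu\big(\|x\|-\langle x,x^*\rangle/\epsilon\big),$$

which is at least a constant times $\|u\|^2$ near $x^*$. Since $\|v\|\le|\Gamma(x)|+O(\|u\|^2)$, quadratic growth follows.

Finally, $\nabla\Phi\circ\mathcal P_K=\Xi-\mathrm{id}+\mathcal P_K$ is differentiable at $y$. For $u\perp x^*$,

$$\mathcal P_K[y+\|y\|u/\epsilon]=x^*+u+O(\|u\|^2).$$

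Because $\nabla\Phi$ is Lipschitz, its restriction to $x^*+U$ is therefore differentiable at $x^*$. The weaker version of (c) completes the proof. ∎
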